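# A Short Proof of a Corrected Convergence Theorem for Distributed Minimum Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Bin and Parisini for their distributed minimum sharing algorithm. As printed, the theorem is false, already for two agents. We state a corrected version and derive its five claims from two elementary comparison lemmas. We assume that every agent knows a positive lower bound on the minimum and receives information, directly or not, from a minimizer. If the agents receive enough excitation at common instants, we obtain all five original conclusions, with one limit read as an upper limit. If they are excited independently, with divergent sums, and the averaging matrix is aperiodic, the same holds, except that the first claim becomes asymptotic instead of finite-time. Counterexamples show that these corrections cannot be dropped.

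## 1. Introduction

### 1.1. Problem Description and Objectives

Each agent $i$ in a set $\mathcal N$ of $N$ agents holds a number $M_i>0$ and reads the estimates of the agents in a set $[i]\ni i$. All agents wish to estimate $M^\star:=\min_i M_i$, from arbitrary initial conditions. For this task, Bin and Parisini [1] introduced the update laws

$$
x_i^{t+1}=\Pi_{[\mu_i,M_i]}\Big[e^{h_i^t}x_i^t+k_i\sum_{j\in[i]}(x_j^t-x_i^t)\Big].\tag{1}
$$

Here $\Pi$ is the projection onto the indicated interval, $\mu_i$ is a lower bound on $M^\star$, $k_i$ is a gain, and $h_i:\mathbb N\to\mathbb R_{\ge0}$ is an excitation signal. The excitation raises the estimates, while the saturation of the minimizers holds them down.

The main result of [1], its Theorem 1, makes five claims:

1. All estimates are at least $M^\star$ after a finite time.
2. Small excitation gives a small asymptotic error.
3. Uniform excitation gives uniform convergence.
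4. Periodic excitation gives a globally uniformly asymptotically stable set.
5. Vanishing excitation gives exact convergence.

Our objective is a simpler proof. The printed statement cannot be proved, because it has counterexamples (Section 5). We therefore prove a corrected statement and account for each correction.

### 1.2. Related Works

The laws (1) modify the projected consensus algorithm of [2]. A different protocol, which replaces averaging by a biased local minimum, has a similar trade-off between speed and accuracy [3].

The only analysis of (1) known to us is [1, Section 7]. It bounds the estimates from above by an induction over the layers of the network, based on a lemma on upper limits and on recursively defined coefficients. Two further inductions control these coefficients for small excitation. For stability, it adds a generator of the periodic signals to the state and uses limit sets and compactness results for hybrid systems.

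Our tools are classical. The weights of Section 7.2 are borrowed from the weighted maximum norms used for absorbing Markov decision problems [4], [5]. Accumulating small inputs through an entrywise lower bound on transition matrices, as in Section 7.1, is a standard consensus argument. It appears, for instance, in the proof of [6, Theorem 4.1], whose divergence hypothesis resembles our joint excitation. The one-step estimate (7) is taken from [1] and reproved here.

### 1.3. Contributions & Organization of the Paper

We enclose the solutions between two explicit bounds.

- **From below**, we compare with a linear system driven by a fraction of the excitation, small enough that saturation plays no role (Lemma 1).
- **From above**, we compare with multiples of one fixed vector (Lemma 2).

These bounds give attractiveness, uniformity and stability together. They also give an explicit admissible amplitude and an explicit stable set. The proof invokes no external result.

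Sections 2 and 3 fix the setting. Section 4 states the theorem and two complementary propositions on its hypotheses. Sections 5 and 6 contain counterexamples and conclusions. The theorem is proved in Section 7 and the propositions in the appendices.

## 2. Preliminaries

### 2.1. Notation

We let $\mathbb N=\{0,1,\dots\}$ and $\Pi_{[a,b]}[s]=\min\{\max\{s,a\},b\}$. The all-ones vector is $\mathbf 1$. Inequalities between vectors or matrices are entrywise. Distances are taken in the maximum norm. Time is written as a superscript on signals.

### 2.2. Communication Networks

The network is fixed and may be directed. We put $d_i:=\operatorname{card}([i]\setminus\{i\})$. Agent $i$ *hears* agent $j$ if there is a chain $i=i_0,i_1,\dots,i_n=j$, of length $n\ge0$, with $i_{m+1}\in[i_m]$. The *minimizers* are the elements of $I^\star:=\{i\mid M_i=M^\star\}$.

### 2.3. Stability and Convergence Notions

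A closed set $\mathcal B\subset\mathbb R^N$ is:

- *globally attractive from $t_0$* if $\operatorname{dist}(x^t,\mathcal B)\to0$ for every solution of (1) starting at time $t_0$;
- *globally uniformly attractive* if, for each $\eta>0$, there is $n$ such that $\operatorname{dist}(x^t,\mathcal B)\le\eta$ for all $t_0$, all $x^{t_0}\in\mathbb R^N$ and all $t\ge t_0+n$;
- *stable* if, for each $\eta>0$, there is $\eta'>0$ such that $\operatorname{dist}(x^{t_0},\mathcal B)\le\eta'$ implies $\operatorname{dist}(x^t,\mathcal B)\le\eta$, for all $t_0$ and all $t\ge t_0$.

The second notion implies the corresponding one in [1], where $n$ may also depend on $x^{t_0}$ in a locally bounded way.

## 3. Distributed Minimum Sharing

### 3.1. Standing Assumptions

**Assumption 1 (Connectedness).** Every agent hears a minimizer.

**Assumption 2 (Consistency).** $0<\mu_i\le M^\star$ for all $i$.

We write $\underline\mu:=\min_i\mu_i$.

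### 3.2. The Update Laws

As in [1], the gains satisfy

$$
k_i>0,\qquad k_id_i\le1.\tag{2}
$$

Define $W$ by $W_{ii}=1-k_id_i$, by $W_{ij}=k_i$ for $j\in[i]\setminus\{i\}$, and by $W_{ij}=0$ otherwise. Then $W\ge0$, $W\mathbf 1=\mathbf 1$, and (1) reads

$$
x_i^{t+1}=\Pi_{[\mu_i,M_i]}\big[F_i(t,x^t)\big],\qquad F_i(t,x):=(Wx)_i+(e^{h_i^t}-1)x_i.\tag{3}
$$

We call $W$ *aperiodic* if its powers converge. By a classical result [7, Chapter 8], this fails only if a closed class of $W$ has period $p\ge2$. In that case there are disjoint non-empty sets $C_m\subset\mathcal N$, indexed modulo $p$, such that $i\in C_{m+1}$ and $W_{ij}>0$ imply $j\in C_m$. In particular, $W$ is aperiodic whenever $k_id_i<1$ for all $i$.

Let $w$ be the smallest positive entry of $W$. For $\epsilon>0$, put

$$
\rho:=\frac12\Big(\frac w2\Big)^N,\qquad \delta(\epsilon):=\frac12\log\Big(1+\frac{\rho\,\epsilon}{M^\star+\epsilon}\Big).\tag{4}
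$$

### 3.3. Excitation Properties

**Definition 1 (Joint Excitation).** The signals are *jointly exciting from $t_0$* if, for some $T>t_0$,

$$
\sum_{t=t_0+1}^{T}\min_i h_i^t\ \ge\ \log(M^\star/\underline\mu).
$$

Joint excitation is *uniform* if this holds for every $t_0$, with $T-t_0$ independent of $t_0$.

**Definition 2 (Individual Excitation).** The signals are *individually exciting* if $\sum_t h_i^t=\infty$ for each $i$. Individual excitation is *uniform* if there are $\underline h>0$ and an integer $\Delta\ge1$ such that each $h_i$ takes a value at least $\underline h$ in every window $\{t+1,\dots,t+\Delta\}$, $t\in\mathbb N$.

These notions cover the designs proposed in [1]. Positive constants and the signals $a_i/(1+t)$, $a_i>0$, are exciting in both senses. Non-zero periodic signals are uniformly individually exciting: take for $\Delta$ the largest period and for $\underline h$ the smallest peak value.

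## 4. Convergence Results

### 4.1. Main Result

**Theorem 1.** *Let Assumptions 1 and 2 and condition (2) hold, and let $t_0\in\mathbb N$. Suppose that either*

*(a) the signals are jointly exciting from $t_0$; or*

*(b) the signals are individually exciting and $W$ is aperiodic.*

*Then:*

1. *For each $\eta>0$ there is $t^\star$ such that every solution starting at $t_0$ satisfies, for all $t\ge t^\star$,*
$$
x_i^t\ge M^\star-\eta\quad(i\in\mathcal N),\qquad x_i^t\le M^\star\quad(i\in I^\star).
$$
*In case (a), this also holds with $\eta=0$.*

2. *If $\epsilon>0$ and*
$$
\limsup_{t\to\infty}h_i^t\le\delta(\epsilon)\qquad\forall i\in\mathcal N,\tag{5}
$$
*then $\mathcal A_\epsilon:=\prod_i\big[M^\star,\min\{M^\star+\epsilon,M_i\}\big]$ is globally attractive from $t_0$. In particular, $\limsup_t|x_i^t-M^\star|\le\epsilon$ for all $i$.*

3. *If (5) holds and the excitation assumed in (a) or (b) is uniform, then $\mathcal A_\epsilon$ is globally uniformly attractive.*

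4. *If (5) holds and each $h_i$ is non-zero and periodic, then some compact set $\mathcal A^u_\epsilon\subset\mathcal A_\epsilon$ is stable and globally uniformly attractive.*

5. *If $h_i^t\to0$ for all $i$, then every solution starting at $t_0$ converges to $M^\star\mathbf 1$.*

Hypothesis (b) does not involve $t_0$, so in that case the conclusions hold from every initial time. The proof is in Section 7.

### 4.2. Remarks on the Result

Theorem 1 departs from [1, Theorem 1] in four respects.

**Connectedness.** Taken literally, [1, Assumption 1] asks that every agent be *heard by* a minimizer. This agrees with Assumption 1 on undirected networks and on strongly connected ones. In general it has the wrong orientation (Example 3).

**Excitation.** Definition 5 of [1] asks each $h_i$ to reach some level $\underline h$ in each of $\lfloor\log(M^\star/\underline\mu)/\underline h\rfloor$ consecutive windows. For large $\underline h$ there are no windows, so even $h\equiv0$ qualifies. Rounding up does not repair the theorem (Example 1). It does if the agents also reach $\underline h$ at common instants, since (a) then holds.

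For independent instants, case (b) uses the design condition [1, (19)]. It must be accompanied by aperiodicity (Example 2). Uniform individual excitation is exactly [1, Definition 6], once at least one window is required.

**Finite time.** The original Claim 1 has $\eta=0$. In case (b) this can fail, even for periodic signals (Example 1).

**Reading of Claims 2–4.** We write an upper limit in Claim 2, since the estimates may keep oscillating. We also spell out the bound (5) in Claims 3 and 4, where [1] leaves it implicit.

In other respects the proof gives more than [1] states. The set $\mathcal A_\epsilon^u$ is a box that does not depend on the signals. In Claim 4, periodicity can be replaced by uniform excitation together with $h_i^t\le\delta(\epsilon)$ for all $i$ and $t$. Finally, Claims 2 and 5 use (a) or (b) only through Claim 1, so they hold for any other signals for which Claim 1 is true.

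### 4.3. On the Sharpness of the Hypotheses

The next two results are not used to prove Theorem 1. The first shows that, when all the lower bounds $\mu_i$ are strict, case (b) covers every network and every choice of gains for which the printed theorem could hold for all periodic designs.

**Proposition 1.** *Let (2) hold and let $0<\mu_i<M^\star$ for all $i$. Suppose that Assumption 1 fails or that $W$ is not aperiodic. Then, for some $\epsilon>0$, there are non-zero periodic signals of arbitrarily small amplitude for which $\mathcal A_\epsilon$ is not globally attractive from $0$.*

The second determines when the finite-time claim survives under uniform individual excitation. Put $J:=\{i\mid[i]\subset I^\star\}$, a subset of $I^\star$. A *cycle* is a sequence of $p\ge2$ distinct agents $i_m$, indexed modulo $p$, with $i_m\in[i_{m+1}]$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $k_i>0$ and $k_id_i<1$ for all $i$.*

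*(i) Suppose that $J$ contains no cycle, as happens when the minimizer is unique. Under uniform individual excitation, Claim 1 then holds with $\eta=0$.*

*(ii) Suppose that $J$ contains a cycle and $\mu_i<M^\star$ for all $i$. Then Claim 1 with $\eta=0$ fails for some non-zero periodic signals of arbitrarily small amplitude.*

## 5. Counterexamples

Each example satisfies all the hypotheses of [1, Theorem 1].

**Example 1 (Alternating excitation).** Take two agents with $[1]=[2]=\{1,2\}$, $M_i=1$ and $\mu_i=k_i=x_i^0=1/2$. For any $a>0$, let $(h_1^t,h_2^t)$ be $(a,0)$ for even $t$ and $(0,a)$ for odd $t$.

At each step, the unexcited agent receives the value $(x_1^t+x_2^t)/2$. Both estimates are at most $1$, so this value is below $1$ whenever one of them is. Hence $\min_i x_i^t<1$ for all $t$, and the printed Claim 1 fails.

Now switch both signals off at an arbitrarily late time. They still satisfy [1, Definition 5] from $t_0=0$, with any prescribed number of windows. Both estimates stop at a common value below $1$, so the printed Claims 2 and 5 fail.

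The faulty step in [1, Section 7.1] is the inequality $x_i^{t+s}\ge e^{h_i^t}\min_jx_j^t$ for all $s\ge1$. It overlooks that averaging can undo part of an increase. For $a=\log2$ we have $x^1=(1,1/2)$, and then $x_1^2=3/4<1=e^{h_1^0}\min_jx_j^0$.

**Example 2 (Extreme gains).** Keep the periodic signals of Example 1, but let $k_1=k_2=1$. The unexcited agent now copies the other agent's estimate. Thus $x_1^t=1/2$ for every even $t$, and the printed Claims 1–4 fail however small $a$ is.

**Example 3 (Orientation).** Let $[1]=\{1,2\}$, $[2]=[3]=\{2,3\}$ and $(M_1,M_2,M_3)=(1,2,2)$. The minimizer hears every agent. Yet $x_2=x_3=2$ persists for all admissible gains and signals, so the printed Claim 2 fails for $\epsilon<1$.

## 6. Concluding Remarks

The two sides of the error in (1) are governed by separate mechanisms. Excitation removes the error from below, and connection to a minimizer bounds the error from above. One comparison argument for each is enough to prove the corrected theorem. Under Assumptions 1 and 2 and with $k_id_i<1$, the practical convergence and stability asserted in [1] for independently designed periodic signals are therefore valid.

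## 7. Proof of Theorem 1

Let $x$ be a solution starting at $t_0$. For $t>t_0$ we have $\underline\mu\le x_i^t\le M_i$, and hence $x_i^t\le M^\star$ for $i\in I^\star$. Since $\mu_i\le M^\star\le M_i$, equation (3) gives, for all $t\ge t_0$,

$$
\min\{F_i(t,x^t),M^\star\}\ \le\ x_i^{t+1}\ \le\ \max\{F_i(t,x^t),M^\star\}.\tag{6}
$$

The map $F_i(t,\cdot)$ is order-preserving, and $F_i(t,c\mathbf 1)=e^{h_i^t}c$. Thus, for $0\le c\le M^\star$,

$$
x^t\ge c\mathbf 1\quad\Longrightarrow\quad x^{t+1}\ge\min\big\{c\,e^{\min_ih_i^t},M^\star\big\}\mathbf 1\ge c\mathbf 1.\tag{7}
$$

### 7.1. Proof of Claim 1

In case (a), iterating (7) from $x^{t_0+1}\ge\underline\mu\mathbf 1$ gives $x^t\ge M^\star\mathbf 1$ for all $t>T$.

In case (b), let $P:=\lim_n W^n$, so that $P\ge0$ and $P\mathbf 1=\mathbf 1$. Fix $n_0$ such that $W^n\ge P/2$ for all $n\ge n_0$, and put $H:=M^\star/(N\underline\mu)$.

**Lemma 1.** *Let $t_0<t<T$, and suppose that $\sigma_i:=\sum_{s=t}^{T-1}h_i^s\ge H$ for all $i$. If $x^t\ge(M^\star-y)\mathbf 1$ with $0\le y\le M^\star$, then*

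$$
x^{T+n_0}\ge\Big(M^\star-y+\frac{y}{2N}\Big)\mathbf 1.
$$

*Proof.* Rescale the signals so that all agents receive the same total input. Namely, let $r_i^s:=yh_i^s/(N\sigma_i)$ for $t\le s<T$, and $r_i^s:=0$ for $s\ge T$. Then

$$
0\le r_i^s\le\underline\mu h_i^s\le(e^{h_i^s}-1)x_i^s,\qquad \sum_{s\ge t}r^s=\frac yN\mathbf 1.
$$

Define $u^t:=0$ and $u^{s+1}:=Wu^s+r^s$. Multiplication by $W$ does not increase the largest entry of a vector, and the numbers $r_i^s$ add up to $y$. Hence $u^s\le y\mathbf 1$ for all $s\ge t$.

We claim that $x^s\ge(M^\star-y)\mathbf 1+u^s$ for all $s\ge t$. This holds for $s=t$. If it holds at $s$, then

$$
F_i(s,x^s)\ge M^\star-y+(Wu^s)_i+r_i^s=M^\star-y+u_i^{s+1}.
$$

The right-hand side is at most $M^\star$, so (6) gives the claim at $s+1$. The lemma follows because

$$
u^{T+n_0}=\sum_{s=t}^{T-1}W^{T+n_0-1-s}r^s\ \ge\ \frac12P\sum_{s=t}^{T-1}r^s=\frac y{2N}\mathbf 1.\qquad\blacksquare
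$$

Since every $h_i$ has a divergent sum, a suitable $T$ exists for every $t$. Start at $t=t_0+1$ with $y=M^\star$, and apply Lemma 1 $m$ times in succession. At a time that does not depend on $x^{t_0}$, we obtain

$$
x^t\ge\Big(M^\star-\big(1-\tfrac1{2N}\big)^mM^\star\Big)\mathbf 1.
$$

By (7), this bound persists. Taking $m$ large proves Claim 1.

### 7.2. Proof of Claim 2

Let $\ell_i\le N-1$ be the length of a shortest chain through which $i$ hears a minimizer, and put

$$
v_i:=1-(w/2)^{\ell_i+1}\in[1/2,1].
$$

If $i\notin I^\star$, some $j$ has $W_{ij}\ge w$ and $\ell_j=\ell_i-1$. Keeping only that term in $(Wv)_i=1-\sum_jW_{ij}(w/2)^{\ell_j+1}$ gives

$$
(Wv)_i\le1-w(w/2)^{\ell_i}=v_i-(w/2)^{\ell_i+1}\le v_i-2\rho.\tag{8}
$$

**Lemma 2.** *Let $t\ge t_0$, $q\ge\epsilon$ and $\max_ih_i^t\le2\delta(\epsilon)$. If $x^t\le M^\star\mathbf 1+qv$, then $x^{t+1}\le M^\star\mathbf 1+(1-\rho)qv$.*

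*Proof.* For $i\in I^\star$ we have $x_i^{t+1}\le M^\star$. Let $i\notin I^\star$. By (4) and $q\ge\epsilon$,

$$
(e^{h_i^t}-1)x_i^t\le\frac{\rho\,\epsilon}{M^\star+\epsilon}(M^\star+q)\le\rho q.
$$

Together with (8) and $v_i\le1$, this yields

$$
F_i(t,x^t)\le M^\star+q(v_i-2\rho)+\rho q\le M^\star+(1-\rho)qv_i.
$$

The right-hand side is at least $M^\star$, so (6) completes the proof. $\blacksquare$

By (5), there is $T_\epsilon$, independent of the solution, such that $\max_ih_i^t\le2\delta(\epsilon)$ for $t\ge T_\epsilon$. At time $t_1:=t_0+1+T_\epsilon$ we have $x^{t_1}\le M^\star\mathbf 1+q_0v$ with $q_0:=2\max_iM_i$. Iterating Lemma 2 gives

$$
x^{t_1+n}\le M^\star\mathbf 1+\max\{\epsilon,(1-\rho)^nq_0\}\,v\qquad\forall n\in\mathbb N.
$$

Hence there is $n_\epsilon$, independent of $t_0$ and $x^{t_0}$, such that

$$
x_i^t\le b_i:=\min\{M^\star+\epsilon v_i,M_i\}\qquad\forall t\ge t_0+n_\epsilon.
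$$

Define $\mathcal A_\epsilon^u:=\prod_i[M^\star,b_i]$. With $t^\star$ given by Claim 1 for the tolerance $\eta$, we have

$$
\operatorname{dist}(x^t,\mathcal A_\epsilon^u)\le\eta\qquad\forall t\ge\max\{t^\star,\,t_0+n_\epsilon\}.\tag{9}
$$

Since $\mathcal A_\epsilon^u\subset\mathcal A_\epsilon$, Claim 2 follows.

### 7.3. Proof of Claim 3

Under uniform excitation, Section 7.1 applies from every $t_0$, with $t^\star-t_0$ independent of $t_0$. In case (a) this is part of Definition 1. In case (b), Lemma 1 always applies with $T-t=\Delta\lceil H/\underline h\rceil$. By (9), both $\mathcal A_\epsilon^u$ and $\mathcal A_\epsilon$ are globally uniformly attractive.

### 7.4. Proof of Claim 4

The signals $h_i$ and $\min_ih_i$ are periodic, so the excitation in (a) or (b) is uniform. By Section 7.3, the compact set $\mathcal A_\epsilon^u$ is globally uniformly attractive.

Periodicity and (5) also give $h_i^t\le\delta(\epsilon)$ for all $i$ and $t$. Let $t_0$ be arbitrary, and suppose that $\operatorname{dist}(x^{t_0},\mathcal A_\epsilon^u)\le\eta\le M^\star$. Since $v\ge\frac12\mathbf 1$, the inequalities

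$$
(M^\star-\eta)\mathbf 1\le x^t\le M^\star\mathbf 1+(\epsilon+2\eta)v
$$

hold at $t=t_0$. By (7) and Lemma 2, they hold for all $t\ge t_0$. For $t>t_0$ we also have $x_i^t\le M_i$, and therefore $M^\star-\eta\le x_i^t\le b_i+2\eta$. Thus $\operatorname{dist}(x^t,\mathcal A_\epsilon^u)\le2\eta$ for all $t\ge t_0$, which proves stability.

### 7.5. Proof of Claim 5

If all the signals tend to zero, then (5) holds for every $\epsilon>0$. Claim 2 then gives $x^t\to M^\star\mathbf 1$. $\blacksquare$

## Appendix A. Proof of Proposition 1

Suppose that some agent hears no minimizer. Let $R$ be the set of agents it hears, and put $c:=\min_{j\in R}M_j>M^\star$. Since $[j]\subset R$ for $j\in R$, the inequalities $x_j\ge c$, $j\in R$, are preserved by (3) for all signals. It suffices to take $\epsilon<c-M^\star$.

Suppose instead that $W$ is not aperiodic, and take the sets $C_m$ of Section 3.2. For any $a>0$, let $h_i^t=0$ if $i\in C_{t+1}$, and $h_i^t=a$ otherwise. These signals are periodic, and they are non-zero because $p\ge2$. Start from $x^0=c\mathbf 1$ with $c:=\max_i\mu_i<M^\star$. By induction, (3) gives $x_i^t=c$ for all $t$ and all $i\in C_t$. Hence the solution does not approach any $\mathcal A_\epsilon$. $\blacksquare$

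## Appendix B. Proof of Proposition 2

Since $k_id_i<1$, the matrix $W$ is aperiodic and $W_{ij}\ge w$ for every $j\in[i]$, including $j=i$.

*(i)* Call $s$ a *pulse* of agent $i$ if $h_i^s\ge\underline h$. Let $\gamma>0$ be the smallest of the numbers $\underline\mu\,\underline h$ and $M_j-M^\star$, $j\notin I^\star$, and put $y:=w^\Delta\gamma$. By Claim 1, there is $t>t_0$, independent of $x^{t_0}$, such that $g^s:=x^s-(M^\star-y)\mathbf 1\ge0$ for $s\ge t$. For such $s$, equation (3) gives

$$
g_i^{s+1}\ge\min\big\{M_i-M^\star+y,\ (Wg^s)_i+\underline\mu h_i^s\big\}.\tag{10}
$$

Call $i$ *settled* if $g_i^s\ge y$, that is, $x_i^s\ge M^\star$, from some time on that is independent of $x^{t_0}$. We must show that every agent is settled.

Let $j\notin I^\star$. By (10), a pulse of $j$ at $s\ge t$ gives $g_j^{s+1+n}\ge w^n\gamma$ for all $n\ge0$. Every window of length $\Delta$ contains a pulse, so $g_j^s\ge w^{\Delta-1}\gamma$ for all $s\ge t+\Delta$. Each $i\notin J$ has such a $j$ in $[i]$. Hence $(Wg^s)_i\ge y$ for these $s$, and $i$ is settled by (10).

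Any unsettled agents therefore lie in $J$. Since $J$ contains no cycle, one of them, say $i$, would have all of $[i]\setminus\{i\}$ settled. Take a pulse $s\ge t$ of $i$ after those agents have settled. Then (10) gives $g_i^{s+1}\ge y$. From then on $(Wg)_i\ge y$, so (10) preserves this inequality. Thus $i$ is settled, a contradiction.

*(ii)* Let $(i_m)$ be a cycle in $J$. For any $a>0$, let $h_i^t=0$ if $i=i_{t+1}$, and $h_i^t=a$ otherwise. These signals are periodic and non-zero. Start from $x_i^{t_0}=\mu_i$ for all $i$.

Suppose that $x_{i_t}^t<M^\star$, as is true at $t=t_0$. All agents in $[i_{t+1}]$ are minimizers, so their estimates are at most $M^\star$. One of them is $i_t$, which has positive weight. Hence $(Wx^t)_{i_{t+1}}<M^\star$. Since $i_{t+1}$ is unexcited and $\mu_{i_{t+1}}<M^\star$, we get $x_{i_{t+1}}^{t+1}<M^\star$. By induction, some estimate is below $M^\star$ at every time. $\blacksquare$
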